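\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}
\title{Envy-Free and Truthful Makespan Approximation on Related Machines: VCG Is Far from Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization on $m$ related machines, where the time $t_i$ that machine $i$ needs per unit of work is private. Truthfulness and envy-freeness each admit an approximation scheme. For mechanisms with both properties, the best known ratio was the ratio $m$ of the VCG mechanism, and Fleischer and Wang (2011) asked whether it is optimal. We prove the following.
\begin{enumerate}
\item For divisible jobs, there is a deterministic, truthful, envy-free, and anonymous mechanism with ratio $(\log m)^{O(\log\log m)}$. For indivisible jobs, the same bound on the expected makespan is achieved by a randomized mechanism that is truthful and envy-free in expectation.
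\item For indivisible jobs, there is a deterministic, truthful, envy-free, and anonymous mechanism with ratio $3\sqrt m$.
\end{enumerate}
These guarantees hold for all positive bids. Individual rationality needs one more assumption: if some finite upper bound on the $t_i$ is known, a flat fee makes each mechanism individually rational. The ratios do not depend on that bound.
\end{abstract}

\section{Introduction}
A scheduler has jobs of lengths $l_1,\ldots,l_n$ and wants to finish them as early as possible on $m$ machines. Machine $i$ takes time $t_il_j$ for job $j$, and only that machine knows $t_i$. The scheduler collects bids, assigns the jobs, and makes payments. Each machine wants to maximize its payment minus its running time. Three requirements are standard.
\begin{description}
\item[Truthful] No machine gains from a false bid, whatever the others bid.
\item[Envy-free] No machine prefers the workload and payment of another machine to its own.
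\item[Individually rational] A truthful machine never has negative utility.
\end{description}

Either of the first two requirements can be met with ratio $1+\epsilon$~\cite{ck,mu}. A scheduler who wants fairness needs both, since an outcome that is envy-free for false bids means little. The VCG mechanism meets both, but it gives everything to the quickest machine and has ratio $m$. Fleischer and Wang~\cite{fw} proved a lower bound of $2-1/m$ for deterministic anonymous mechanisms with all three properties. They also showed that the known monotone approximation algorithms admit no suitable payments, and they asked whether VCG is the best truthful and envy-free mechanism.

The difficulty is that truthfulness determines each payment up to a term depending on the other bids, and this one term must remove envy at every bid vector. We therefore design the allocation around the payments. Work is spread over nested groups of quick machines, with weights that depend on only a few order statistics of the bids. Envy-freeness then reduces to a system of differential inequalities for the weights, which we solve.

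\paragraph{Our Results.}
\begin{enumerate}
\item For divisible jobs, a deterministic, truthful, envy-free, and anonymous mechanism achieves ratio $(\log m)^{O(\log\log m)}$ (Sections 4 and 5). For indivisible jobs, the same ratio holds for the expected makespan of a mechanism that is truthful-in-expectation and envy-free-in-expectation, which is the randomized model of~\cite{fw} (Section 6).
\item For indivisible jobs, a simple deterministic, truthful, envy-free, and anonymous mechanism achieves ratio $3\sqrt m$ in polynomial time (Section 3).
\end{enumerate}
So VCG is not the best truthful and envy-free mechanism. Both properties hold exactly, for all positive bids, and the allocations are scalable. The first result is asymptotic: its constants are large, and we make no claim about running time.

If all $t_i$ are known to be at most $\bar b$, then paying every machine an extra $\bar b\sum_jl_j$ makes our mechanisms individually rational as well. The bound $\bar b$ is arbitrary and has no effect on the allocation. We do not claim individual rationality on the unbounded domain, which is what the lower bound of~\cite{fw} assumes.

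\paragraph{Related Work.}
Archer and Tardos~\cite{at} characterize truthful mechanisms for related machines, and Christodoulou and Kov\'acs~\cite{ck} give a deterministic truthful PTAS. Mu'alem~\cite{mu} treats envy-freeness alone. Cohen et al.~\cite{cf} characterize the allocations that admit truthful and envy-free payments by the absence of negative cycles in a graph of profiles; this does not yield approximation bounds. On unrelated machines, truthfulness alone forces ratio $m$ for deterministic mechanisms~\cite{ckk} and at least $(m+1)/2$ for truthful-in-expectation ones~\cite{ack,wxz}.

Goldberg and Hartline~\cite{gh} study the same pair of requirements for revenue in digital goods auctions, where they rule out a constant ratio. One of our ingredients selects the largest group of machines that can meet a given deadline. It is a smoothed analogue of the cost-sharing rule of Moulin and Shenker~\cite{ms}. The idea of running such a rule at a randomly scaled estimate of the optimum appears in~\cite{gh2}.

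\section{Preliminaries}
There are $m\geq2$ machines, and $\ell=\sum_jl_j$. Logarithms are natural unless a base is shown. A mechanism maps positive bids $b$ to workloads $w_i(b)$, which sum to $\ell$, and payments $p_i(b)$. If jobs are \emph{divisible}, any nonnegative workloads with this sum are allowed. The makespan is $\max_it_iw_i$, and $\opt$ is its minimum over all schedules.

A mechanism is \emph{truthful} if $b_i=t_i$ always maximizes $p_i(b)-t_iw_i(b)$. It is \emph{envy-free} if $p_i-b_iw_i\geq p_k-b_iw_k$ for all $b,i,k$. It is \emph{anonymous} if the workload and payment attached to a unique bid do not depend on how the machines are numbered. It is \emph{scalable} if multiplying all bids by a constant leaves the workloads unchanged. For randomized mechanisms, these definitions are applied to expected workloads and payments. Truthfulness and envy-freeness are preserved by nonnegative linear combinations of mechanisms, and by adding one constant to all payments.

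\subsubsection*{Truthful payments}
From now on $t_1\leq\cdots\leq t_m$ are the sorted bids, with ties broken by index. The position of a machine in this order is its \emph{rank}. Our allocations are given by functions $w_1(t)\geq\cdots\geq w_m(t)$ of the sorted bids. Let $w(z;t_{-k})$ be the workload of a machine that bids $z$ against $t_{-k}$. For a symmetric function $h$, define
\begin{equation}\label{pay}
J_k(t)=h(t_{-k})+\int_{\min t_{-k}}^{t_k}w(z;t_{-k})\,dz,\qquad p_k=t_kw_k-J_k .
\end{equation}
This mechanism is anonymous. We call $J_k$ the \emph{loss} of rank $k$, since its utility is $-J_k$.

\begin{lemma}[\cite{at}]\label{at}
If each machine's workload is nonincreasing in its own bid, then the payments (\ref{pay}) are truthful for every $h$.
\end{lemma}

\subsubsection*{Envy-free payments}
\begin{lemma}\label{adj}
The payments (\ref{pay}) are envy-free if, for all $t$ and $k\geq2$,
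\begin{equation}\label{ef}
(t_k-t_{k-1})w_k\leq J_k-J_{k-1}\leq(t_k-t_{k-1})w_{k-1}.
\end{equation}
\end{lemma}
\begin{proof}
Rank $i$ does not envy rank $k$ exactly when $J_k-J_i\geq(t_k-t_i)w_k$. Since the workloads are sorted, this follows by summing the left inequalities if $i<k$ and the right inequalities if $i>k$.
\end{proof}

\section{A Deterministic Mechanism for Indivisible Jobs}
\begin{theorem}\label{det}
For indivisible jobs, there is a deterministic, polynomial-time, truthful, envy-free, anonymous, and scalable mechanism with ratio $3\sqrt m$. A truthful machine $i$ has utility at least $-\ell t_i$.
\end{theorem}

Fix bundles of sizes $a_1\geq\cdots\geq a_m\geq0$ and a number $B>1$. The \emph{threshold mechanism} gives bundle $k$ to rank $k$ if $t_k\leq Bt_1$, and to rank 1 otherwise. It uses $h(t_{-k})=a_1\min t_{-k}$. Write $\bar t_k=\min(t_k,Bt_1)$.

\begin{lemma}\label{thr}
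The threshold mechanism is truthful and envy-free, and $J_k\leq a_1\bar t_k$. For $k\geq3$ we have $J_k-J_{k-1}=a_k(\bar t_k-\bar t_{k-1})$.
\end{lemma}
\begin{proof}
Raising a bid never increases the bidder's workload, so Lemma~\ref{at} applies. By (\ref{pay}),
\[
J_1=a_1t_2-\int_{t_1}^{t_2}w(z;t_{-1})\,dz,\qquad
J_k=a_1t_1+\sum_{i=2}^ka_i(\bar t_i-\bar t_{i-1})\quad(k\geq2).
\]
This gives the bound on $J_k$, the stated difference, and (\ref{ef}) for $k\geq3$. Finally,
$J_2-J_1=a_2(\bar t_2-t_1)+\int_{t_1}^{t_2}(w(z;t_{-1})-a_1)\,dz$.
The integrand lies in $[0,w_1-a_1]$, so (\ref{ef}) holds for $k=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{det}]
Let $B=\sqrt m$ and $q=\lceil\sqrt m\rceil$. Split the jobs greedily into $q$ bundles, each of size at most $\ell/q+l_{\max}$, and run the threshold mechanism. We have $\opt\geq t_1l_{\max}$ and $\opt\geq\ell/\sum_it_i^{-1}$.

If $k\leq q$ and $t_k\leq Bt_1$, then $t_k\sum_it_i^{-1}\leq qB+m$. Hence $t_ka_k\leq(2B+m/q)\opt\leq3\sqrt m\,\opt$. If rank 1 receives an additional nonempty bundle, then $t_q>Bt_1$. In that case $t_1\sum_it_i^{-1}\leq q-1+m/B$, so $t_1\ell\leq2\sqrt m\,\opt$.
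\end{proof}

\section{A Mechanism for Divisible Jobs}
This section and the next prove the main theorem.

\begin{theorem}\label{main}
There is $\Gamma=(\log m)^{O(\log\log m)}$ such that, for every $q\leq m$, some deterministic, truthful, envy-free, anonymous, and scalable mechanism divides one unit of work so that
\[
t_kw_k\leq\Gamma\min_{i\leq q}\frac{t_i}{i}\quad\text{and}\quad J_k\leq t_1\qquad\text{for all }k,
\]
and $w_k=0$ whenever $k>q$ or $t_k>m^5t_1$.
\end{theorem}

Taking $q=m$ gives ratio $\Gamma(1+\log m)$ for divisible jobs, because
\begin{equation}\label{harm}
\min_{i\leq q}\frac{t_i}{i}\leq\frac{1+\log m}{\sum_{i\leq q}1/t_i}.
\end{equation}

VCG handles bounded $m$, so we assume throughout that $m$ is large. Put $L=\lceil\log m\rceil$ and $\beta=\lceil\log L\rceil$. Let $Q$ be a power of $L$ with a large constant integer exponent, and let $R=Q^K$, where $K=102400$.

We write $A\lesssim A'$ if $A\leq L^CA'$ for an absolute constant $C$ \emph{that does not depend on the choice of $Q$}. We write $A\approx A'$ if this holds in both directions. The exponent of $Q$ is chosen so that $Q^{1/4}$ dominates all these hidden factors.

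\subsubsection*{The weights}
The mechanism spreads a fraction $X_j$ of the work over a \emph{layer} of $n_j$ quick machines. If the slowest of them bids $\tau_j$, the layer has cost $c_j=\tau_j/n_j$ per unit of work.

Call $c=(c_0,\ldots,c_d)$, with $1\leq d\leq L$, \emph{admissible} if $c_{j-1}\leq4Rc_j$ and $c_i/c_j\leq m^6$ for all indices. The admissible set is convex in $\log c$. Put
\[
T=\Big(\sum_{i=0}^d1/c_i\Big)^{-1},\qquad D_j=c_j\frac{\partial}{\partial c_j}.
\]

\begin{prop}\label{wts}
There are a number $\Lambda=e^{O(\beta^2)}$ with $\Lambda\geq R$, weights $X_0,\ldots,X_d$ that sum to 1 and are homogeneous of degree 0 in $c$, and a function $H$ homogeneous of degree 1, with the following properties. Let
\[
G_j=H+\sum_{1\leq i\leq j}c_iX_i,\qquad V_j=c_jX_j-D_jG_j.
\]
For all admissible $c$, all $j\geq1$ and all $i$:
\begin{enumerate}[{\rm(P1)}]
\item As functions of $\log c$, the quantities $H/T$ and $c_iX_i/T$ and their first derivatives are bounded by $\Lambda$, and these derivatives are $\Lambda$-Lipschitz. Also $c_iX_i\geq T/\Lambda$.
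\item $D_jG_j\gtrsim c_jX_j$ and $V_j\geq T/\Lambda$.
\item $D_jX_j\lesssim X_j/\sqrt Q$, \ $c_j|D_jX_j|\lesssim V_j$, and $c_j|D_jX_i|\lesssim\sqrt R\,V_j$.
\item $D_0X_0\leq-T/(\Lambda c_1)$ and $D_jH\geq-\Lambda T^2/c_j$. Moreover,
$D_0H+\sum_{i\geq1}a_iD_0X_i\geq T/\Lambda$ whenever $0\leq a_i\leq\min(c_i,c_0/R,\ldots,c_{i-1}/R)$ for all $i\geq1$.
\item Suppose $\rho=\max_{i\geq1}c_0/c_i\leq1/m$. For $i\geq1$, the first derivatives of $X_i-\omega_i(c_0/c_i)$ in $\log c$ are bounded by $\Lambda\rho^2$. Here $\omega_i$ is a fixed function with $\omega_i'\geq1$ on $(0,1/m]$.
\end{enumerate}
\end{prop}

Property (P2) is the essential one. The quantity $G_j$ models the loss of the slowest machine in layer $j$, and the two sides of (\ref{ef}) will correspond to $0\leq D_jG_j\leq c_jX_j$. Note that (P2) implies $V_j\leq c_jX_j$. Properties (P4) and (P5) concern only the quickest machine. We prove the proposition in Section 5.

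\subsubsection*{The mechanism}
Let $B=m^5$ and $\theta=Q^{-1/4}$. Let $N$ be a sufficiently large constant power of $\lceil\Lambda\rceil$; the exponents in expressions $\Lambda^{O(1)}$ below do not depend on $N$. Let $d$ be the largest integer with $2N(2R)^d\leq q$. If $d<1$, then $q<4NR$ and VCG satisfies the theorem. So assume $d\geq1$.

Set $n_0=N$. Independently for $j=1,\ldots,d$, choose an integer $n_j\in[N(2R)^j,2N(2R)^j)$ with probability proportional to $(1+N^{-1/2})^{n_j}$. Each value has probability at most $2N^{-1/2}$, and the smallest value has probability at most $m^{-12}$. We call $(n_1,\ldots,n_d)$ a \emph{layout}. For a fixed layout, allocate as follows.
\begin{enumerate}
\item Layer $j\geq1$ consists of ranks $2,\ldots,n_j+1$. Its last rank is \emph{pivot} $j$. Put $\tau_0=t_1$, $\tau_j=\min(t_{n_j+1},Bt_1)$, and $c_j=\tau_j/n_j$. Since $R\leq n_j/n_{j-1}\leq4R$, the vector $c$ is admissible.
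\item Put $\delta_j=X_j(c)/n_j$. Layer $j$ gives $(t_1/\tau_j)^\theta\delta_j$ to its pivot and $\delta_j$ to each of its other members.
\item Machines bidding more than $Bt_1$ are \emph{capped} and give up their work. Rank 1 receives all the work that remains.
\end{enumerate}
Let $W=\sum_{j\geq1}\delta_j$. For $s=\min t_{-k}$, define $h(t_{-k})=H+sW$, evaluated at the bid vector $(s,t_{-k})$.

The \emph{layered mechanism} averages these workloads and payments over all layouts, so it is deterministic. The final mechanism is the combination of the layered mechanism, with weight $1-m^{-8}$, and a threshold mechanism, with weight $m^{-8}$. The latter has the same $B$ and $a_k=2(q+1-k)_+/(q(q+1))$.

\begin{lemma}\label{mono}
For each layout, the workloads are sorted and monotone, and (\ref{ef}) holds for $k=2$.
\end{lemma}
\begin{proof}
By (P1), $t_1w_1\geq t_1X_0\geq NT/\Lambda$, while $t_1W\leq d\Lambda T$. So the workloads are sorted, and passing another bid cannot increase a machine's workload.

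At a rank $k\geq2$ that is not a pivot, the workload is independent of $t_k$ until the machine is capped. Pivot $j$ has workload $(t_1/\tau_j)^\theta\delta_j+\sum_{i>j}\delta_i$, where $1-5\theta L\leq(t_1/\tau_j)^\theta\leq1$. By (P3),
\begin{equation}\label{piv}
D_j\big((t_1/\tau_j)^\theta\delta_j\big)\leq-\theta\delta_j/4,\qquad
\sum_{i>j}|D_j\delta_i|\lesssim\delta_j/\sqrt R .
\end{equation}
So this workload is decreasing too.

It remains to treat rank 1. Regard all quantities as functions of its bid $z\leq t_2$. We claim that
\begin{equation}\label{top}
w_1\text{ and }w_1-W\text{ are nonincreasing},\qquad H'+zW'\geq0 .
\end{equation}
When a machine ceases to be capped, $w_1$ jumps down, while $H$ and $W$ are continuous. Between these points, $z\,d/dz$ equals $D=D_0+\sum_jD_j$, where the sum is over capped pivots. These pivots have $c_j\geq m^4z$. The last part of (\ref{top}) therefore follows from (P4) with $a_i=z/n_i$: by (P3) and (P4), capped pivots contribute at least $-\Lambda^{O(1)}T/m^4$.

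If pivot 1 is capped, then all pivots are, and the workloads are locally constant. Otherwise, let $\lambda_i$ be the uncapped fraction of layer $i$, so that $\lambda_1=1$. We show that
\begin{equation}\label{gain}
D\sum_{i\geq1}\lambda_iX_i\geq\frac{T}{2\Lambda c_1}.
\end{equation}
If $c_1\leq m^3z$, write the sum as $1-X_0-\sum_i(1-\lambda_i)X_i$ and use (P4). Every term other than $-D_0X_0$ involves a capped pivot, and these terms total at most $\Lambda^{O(1)}T/(m^4z)$ in absolute value. If $c_1>m^3z$, then $\rho\leq mc_0/c_1\leq m^{-2}$. Each $c_0/c_i$ is nondecreasing in $z$, and $c_0/c_1$ is proportional to $z$. So (P5) bounds the left side of (\ref{gain}) below by $c_0/c_1-\Lambda^{O(1)}\rho^2\geq c_0/(2c_1)$. This proves (\ref{gain}).

The work withheld from uncapped pivots, and $W$ itself, have $D$-derivatives bounded by $\Lambda^{O(1)}T/\tau_1\leq\Lambda^{O(1)}T/(Nc_1)$. Hence (\ref{gain}) implies the rest of (\ref{top}).

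Now put $a=t_1$, $y=t_2$, and $h(z)=H(z)+zW(z)$. Rank 2 is not a pivot, so
\[
J_2-J_1=h(a)-h(y)+(\min(y,Ba)-a)W(a)+\int_a^yw_1(z)\,dz.
\]
Since $zh'\leq\Lambda^{O(1)}T\leq zw_1$, this is at least $(y-a)w_2$. By (\ref{top}), $h'\geq W$. So it is at most $(y-a)W(a)+\int_a^y(w_1-W)\,dz\leq(y-a)w_1(a)$.
\end{proof}

Next, suppose that no machine is capped, and fix $k\geq3$. Put $a=t_{k-1}$, regard $y=t_k$ as a variable, and define, for each layout,
\[
U=y\,\partial_yJ_{k-1}+(y-a)\,y\,\partial_yw_{k-1}.
\]
If $k$ is not a pivot, then $U=0$.

\begin{lemma}\label{der}
If $k$ is pivot $j$, then $|U|\leq\Lambda^{O(1)}T$ and
\[
|U+V_j|\lesssim V_j/\sqrt R+\Lambda^{O(1)}T\Delta,\qquad\text{where }\Delta=\sum_{1\leq i<j}\log(t_{n_i+1}/t_{n_i}).
\]
\end{lemma}
\begin{proof}
Let $c^z$ be the cost vector when the bid $a$ is replaced by $z\in[t_1,a]$. For $1\leq i<j$, the bid of pivot $i$ becomes the median of $t_{n_i}$, $z$ and $t_{n_i+1}$. The other costs do not change. So $c^z\leq c$, and the two vectors are within distance $\Delta$ in logarithmic coordinates. By (\ref{pay}),
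\[
U=(D_jH+t_1D_jW)(c^{t_1})+\int_{t_1}^aD_jw(z;t_{-(k-1)})\,dz+(y-a)\sum_{i\geq j}D_j\delta_i(c).
\]
By (P1), the integrand is bounded by $\Lambda^{O(1)}T/z$. This gives the first bound, and also the second when $\Delta>1$.

Suppose $\Delta\leq1$. Replace every $c^z$ by $c$. For $i<j$, also give the bidder $z$ the full share $\delta_i$ on the interval $(t_{n_i},t_{n_i+1})$, which has length at most $\tau_i\Delta$. By (P1), these changes alter $U$ by at most $\Lambda^{O(1)}T\Delta$. The result is
\[
D_jH+\sum_{i\geq1}\min(\tau_i,y)D_j\delta_i=-V_j+c_j\sum_{i>j}\frac{n_j}{n_i}D_jX_i ,
\]
and (P3) bounds the last sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemmas~\ref{at}, \ref{thr} and~\ref{mono} give truthfulness, and (\ref{ef}) for $k=2$. For $k\geq3$ we may assume that no machine is capped. Indeed, lowering the capped bids to $Bt_1$ changes neither $J_2,\ldots,J_m$ nor the workloads of uncapped ranks other than 1. So (\ref{ef}) for the lowered bids implies (\ref{ef}) for the original ones.

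For each layout, define
\[
A(y)=J_k-J_{k-1}-(y-a)w_k,\qquad C(y)=(y-a)w_{k-1}-J_k+J_{k-1}.
\]
Both vanish at $y=a$. Since $\partial_yJ_k=w_k$,
\[
yA'=-U+(y-a)\,y\,\partial_y(w_{k-1}-w_k),\qquad yC'=U+y(w_{k-1}-w_k).
\]
If $k$ is not a pivot, then $A'=0$ and $C'\geq0$.

Rank $k$ can be pivot $j$ for at most one $j$. Condition on this event. The other sizes $n_i$ keep their distributions, and $\sum_i\log(t_{i+1}/t_i)\leq5L$. Hence $\E\Delta\leq10L^2N^{-1/2}$. The values of $T$ in any two layouts are within a factor $4R(d+1)$, because $c_{i-1}$ in one layout is at most $4R$ times $c_i$ in the other. By the choice of $N$, the mean of the error $\Lambda^{O(1)}T\Delta$ in Lemma~\ref{der} is therefore negligible compared with $\E T/\Lambda^2$. By (P1) and (P2), it is negligible compared with both $\E V_j$ and $\E D_jG_j$.

Here $w_{k-1}-w_k=(1-(t_1/y)^\theta)\delta_j$, so $yA'\geq-U-5\theta Lc_j|D_jX_j|$. Lemma~\ref{der} and (P3) now give $\E A'\geq0$.

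For $C'$, first suppose that $n_j$ is not the smallest value in its range. Pair the layout with the one in which $n_j$ is smaller by one. In that partner layout, pivot $j$ is rank $k-1$, and $C'$ equals the share that this pivot receives from layer $j$. By (P1), this share is at least $1-\Lambda^{O(1)}/N$ times the pivot's share in the original layout at $y=a$. By (\ref{piv}), the latter share only decreases as $y$ grows. The partner is less likely by a factor $1+N^{-1/2}$. So, per unit probability of the original layout, the pair contributes to $yC'$ at least
\[
U+(1-7\theta L)c_jX_j=D_jG_j+(U+V_j)-7\theta Lc_jX_j .
\]
By (P2) and Lemma~\ref{der}, this has nonnegative mean.

If $n_j$ is the smallest value in its range, the event has probability at most $m^{-12}$. It then contributes at least $-m^{-11}$ to the mean of $C'$. By Lemma~\ref{thr}, the threshold mechanism adds zero to $A'$ and $m^{-8}(a_{k-1}-a_k)\geq m^{-10}$ to $C'$. Thus the final mechanism satisfies (\ref{ef}), and it is envy-free.

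We turn to the running times. For $k\geq2$, each layout has $t_kw_k\leq\sum_{j\geq1}c_jX_j\leq d\Lambda T$. Rank 1 receives at most $X_0+W$ plus the weights of layers with capped pivots, so $t_1w_1\leq(N+2d)\Lambda T$. For $i\leq q$, take the last pivot $j$ of rank at most $i$, or $j=0$ if there is none. Then $i\leq4Rn_j$, so $T\leq c_j\leq4Rt_i/i$. The threshold mechanism adds at most $m^{-3}t_1$ to any running time or loss. Hence we may take $\Gamma=N\Lambda^{O(1)}=e^{O(\beta^2)}$.

Finally, $T\leq t_1/N$. So (\ref{pay}) and (P1) give $J_k\leq\Lambda^{O(1)}t_1/N+m^{-3}t_1\leq t_1$ for $k\geq2$, and $J_1\leq J_2$ by (\ref{ef}).
\end{proof}

\section{Constructing the Weights}
We prove Proposition~\ref{wts} in three steps. First, for a fixed deadline, we construct weights that satisfy the inequalities $0\leq D_jG_j\leq c_jX_j$ but sum to 1 only up to a constant factor. Second, we combine many deadlines so that the sum is exactly 1. This leaves a small error at the cheapest layers, which the third step removes. The parameters are
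\begin{gather*}
\kappa=\frac1L,\qquad\epsilon=\frac1{16\beta L},\qquad\alpha=\frac1{400\beta},\qquad\gamma=Q^{-390},\\
Y=Q^{32/\alpha},\qquad P=Y^{398},\qquad Z=Y^{400}.
\end{gather*}
Thus $Z=e^{O(\beta^2)}$, and $Y$ exceeds every fixed power of $Q$ when $m$ is large. Put $e_i=T/c_i=D_i\log T$.

\subsubsection*{One deadline}
Define
\[
\phi(v)=(1-v^\beta)_+^2,\qquad
\chi(v)=\begin{cases}(1+\phi(v))/2&v\leq1,\\(2-v)_+/2&v\geq1,\end{cases}\qquad
\psi(v)=\frac1v\int_0^v\chi .
\]
These functions are nonincreasing, $\phi\leq\chi\leq\psi\leq1$, and $-v\psi'=\psi-\chi$. For $v\leq1$ and $g=v^\beta$, direct integration gives
\begin{equation}\label{psi}
\psi-\chi=\frac{\beta g}{\beta+1}-\frac{\beta g^2}{2\beta+1}\in[g/4,g],\qquad\chi-\phi\geq g/2.
\end{equation}
For $v\geq1$ we have $1/2\leq v\psi\leq5/4$. We also have $v(\psi-\chi)\geq1/4$ there, since $v(\psi-\chi)$ is nondecreasing.

For a deadline $M>0$ and $j\geq1$, put $v_j=M/c_j$, $\phi_j=\phi(v_j)$ and $\psi_j=\psi(v_j)$. Set $\psi_0=0$ and $\Pi_j=\prod_{i>j}\phi_i$. Thus $\Pi_j$ is nonincreasing in $M$, and it vanishes as soon as a larger layer can meet the deadline. Define $\xi_0=0$ and
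\begin{gather*}
\xi_j=v_j\big(\Pi_j\psi_j-\Pi_{j-1}\psi_{j-1}+\epsilon(2-v_j^\kappa)\Pi_{j-1}\big)\geq0,\\
\mu=\sum_j\xi_j,\qquad\Phi_j=\sum_{i\leq j}c_i\xi_i,\qquad S_j=c_j\xi_j-D_j\Phi_j .
\end{gather*}
Derivatives of these quantities are taken with $M$ fixed. We will use repeatedly that
\begin{equation}\label{eighth}
\sum_{i:\,v_i\leq1/8}(1-\phi_i)\leq2d\,8^{-\beta}\leq1/2 .
\end{equation}

\begin{lemma}\label{one}
Fix $j\geq1$, and write $v=v_j$ and $g=v^\beta$.
\begin{enumerate}[{\rm(a)}]
\item $\mu\leq\min(4,2M/T)$. If $M\geq\min_{i\geq1}c_i$, then $\mu\geq1/32$.
\item $\frac12\Pi_j\min(M,c_j)\leq\Phi_j\leq2\Pi_j\min(M,c_j)$. If $v<1$, then
\[
D_j\Phi_j\geq M\Pi_j(g/4+\epsilon\kappa v^\kappa\phi_j),\qquad S_j\geq M\Pi_j(g/4+\epsilon\phi_j/2).
\]
If $v\geq1$, then $D_j\Phi_j\geq\Phi_j/8$ and $S_j=M\Pi_j\chi(v)$.
\item $c_jD_j\xi_j\leq-S_j$, and $|D_j\xi_i|\lesssim\Pi_j\min(v,1/v)$ for all $i$. Also
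\[
D_j\mu\leq\frac{32\beta D_j\Phi_j}{M},\qquad
-D_j\mu\leq\begin{cases}32\beta S_j/M&v\leq3/2,\\2\Pi_j/v&v\geq1.\end{cases}
\]
\item For $2c_j\leq M<\min_{i>j}c_i$, we have $\Phi_j=c_j\xi_j$, and $\xi_j/\mu$ is nonincreasing in $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write
\begin{equation}\label{split}
\xi_i=v_i\Pi_i(\psi_i-\phi_i)+v_i\Pi_{i-1}(1-\psi_{i-1})+\epsilon v_i(2-v_i^\kappa)\Pi_{i-1}.
\end{equation}
The last two terms vanish unless $v_i<1$. With $\Pi_{-1}=0$, the three terms are at most $2(\Pi_i-\Pi_{i-1})$, $\Pi_{i-1}-\Pi_{i-2}$ and $2\epsilon$. So $\mu\leq4$. Also $\xi_i\leq2v_i$, so $\mu\leq2M/T$. The first term is at least $\frac12\min(1,v_i)(\Pi_i-\Pi_{i-1})$. If $\Pi_0=0$, these differences sum to 1, and (\ref{eighth}) gives $\mu\geq1/32$.

(b) The sum defining $\Phi_j$ telescopes to
\[
\Phi_j=M\Pi_j(\psi_j+b\phi_j),\qquad\Phi_{j-1}=M\Pi_j\phi_j(\psi_{j-1}+b').
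\]
Here $b=\epsilon(2-v^\kappa)+b'$, and $b'\in[0,2\epsilon(j-1)]$ does not depend on $c_j$. For $v<1$ we have $0\leq2\beta b\leq1/4$ and
\begin{align*}
D_j\Phi_j&=M\Pi_j\big(\psi_j-\chi(v)+2\beta bg(1-g)+\epsilon\kappa v^\kappa\phi_j\big),\\
S_j&=M\Pi_j\big(\chi(v)-\phi_j\psi_{j-1}-2\beta bg(1-g)+\epsilon\phi_j(2-(1+\kappa)v^\kappa)\big).
\end{align*}
Now use (\ref{psi}). For $v\geq1$ we have $\Phi_{j-1}=0$, $\Phi_j=c_j\Pi_jv\psi_j$, and $D_j\Phi_j=c_j\Pi_jv(\psi_j-\chi(v))$.

(c) We have $D_j\xi_i=0$ for $i>j+1$, and
\[
D_j\xi_{j+1}=-v_{j+1}\Pi_j(\psi_j-\chi(v)),\qquad D_j\xi_j=-(S_j+D_j\Phi_{j-1})/c_j .
\]
In the first formula, which is absent if $j=d$, we have $v_{j+1}<1$ unless $\Pi_j=0$. For $i<j$, the weight $\xi_i$ equals $\Pi_j\phi_j$ times the corresponding weight for the layers $1,\ldots,j-1$ alone. So $D_j\xi_i\geq0$ for $i<j$, and for $v<1$,
\[
\sum_{i<j}D_j\xi_i\leq8\beta g\Pi_j,\qquad0\leq D_j\Phi_{j-1}\leq4\beta gM\Pi_j .
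\]
Both quantities vanish for $v\geq1$. For $v<1$, the assertions now follow from (b) and (\ref{psi}). For $v\geq1$ we get $0\leq-D_j\mu\leq\Pi_j(\psi_j+v\chi(v))\leq2\Pi_j/v$, and $\chi\geq1/4$ on $[1,3/2]$.

(d) In this range $\xi_i=0$ for $i<j$, and $\xi_j/\Pi_j$ is constant. For $i>j$, (\ref{split}) gives
\[
\frac{\xi_i}{\Pi_j}=\frac{\Pi_{i-1}}{\Pi_j}\Big(v_i\Big(\frac{\psi_i}{\phi_i}-1\Big)+v_i(1-\psi_{i-1})+\epsilon v_i(2-v_i^\kappa)\Big).
\]
The first factor and all three summands are nonnegative and nondecreasing in $M$. For $\psi/\phi$, this follows from the identity
$\psi(v)/\phi(v)=\frac12\int_0^1\big(1+(1-v^\beta u^\beta)^2\big)(1-v^\beta)^{-2}\,du$ for $v<1$.
\end{proof}

\subsubsection*{Combining the deadlines}
Let the deadline decrease from $ZT$ to 0, and let each deadline allocate a small part of the work that remains. Formally, put
\[
r(M)=\exp\Big(-\alpha\int_M^{ZT}\mu(M')\frac{dM'}{M'}\Big),\qquad d\nu=\alpha\,r(M)\frac{dM}M\quad\text{on }(0,ZT].
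\]
Then $dr=\mu\,d\nu$. With $r_0=r(0)$, the weights
\[
x_j=\int\xi_j\,d\nu+r_0e_j\qquad(0\leq j\leq d)
\]
therefore sum to exactly 1. By Lemma~\ref{one}(a), for $u\geq0$,
\begin{equation}\label{rb}
\begin{gathered}
r(ZT/Y^u)\geq Q^{-128u},\qquad r_0\geq\tfrac12R^{-1/2},\\
r(M)\leq Q^{-u}\quad\text{if }\min_{i\geq1}c_i\leq M\leq ZT/Y^u .
\end{gathered}
\end{equation}
Define
\begin{gather*}
F_j=\sum_{1\leq i\leq j}c_ix_i=\int\Phi_j\,d\nu+jr_0T,\qquad s_j=\min(c_j,\ldots,c_d,ZT),\\
\sigma_j=r(s_j)s_j,\qquad E_j=Q^{-398}Te_j^K .
\end{gather*}
Here $s_{d+1}=ZT$. Note that $s_j\geq T$ and $\sigma_j\gtrsim s_j/\sqrt R$.

\begin{lemma}\label{many}
For $j\geq1$ and all $i$:
\begin{enumerate}[{\rm(a)}]
\item $F_j\approx r(s_{j+1})s_j$. In particular, $\sigma_j\lesssim F_j\lesssim s_j$.
\item $|D_jx_i|\lesssim s_j/c_j$, \ $|D_0x_i|\lesssim e_0$, and $|D_jF_{j-1}|\lesssim\sigma_j$.
\item $D_jF_j+E_j\gtrsim F_j$, \ $c_jx_j-D_jF_j+E_j\gtrsim\sigma_j$, and $c_jD_jx_j\leq E_j$.
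\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Psi$ be either $\Phi_j$ or $c_j\xi_j$, and put $I(M)=\int_0^M\Psi\,d\nu$. Since $r$ is nondecreasing, Lemma~\ref{one}(b) gives
\begin{equation}\label{I}
\frac{I(M)}{r(M)}\leq2\alpha M,\qquad\text{and}\qquad\frac{I(M)}{r(M)}\leq2\alpha c_j(1+\log v_j)\ \text{ if }v_j\geq1 .
\end{equation}

(a) Only $M\leq s_{j+1}$ contributes to $\int\Phi_j\,d\nu$, so (\ref{I}) gives the upper bound. For the lower bound, integrate over $[s_{j+1}/16,s_{j+1}/8]$. There $\Pi_j\geq1/2$ by (\ref{eighth}), and $r\geq r(s_{j+1})/2$.

(b) By Lemma~\ref{one}(c), $\int_0^{ZT}|D_j\xi_i|\,dM/M\lesssim s_j/c_j$. The logarithm of the endpoint $ZT$ has derivative $e_j\leq s_j/c_j$. Hence $|D_j\log r(M)|\lesssim s_j/c_j$, and the first bound follows. We also obtain
\begin{equation}\label{rem}
|D_j(r_0T)|\lesssim r_0Ts_j/c_j\leq e_j\sigma_j.
\end{equation}
The cost $c_0$ enters only through $T$ and $e_0$, which gives the second bound. For the third, only $M\leq s_j$ contributes, and there $\Phi_{j-1}+|D_j\Phi_{j-1}|\lesssim M$.

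(c) Put $\bar D=\int D_j\Phi_j\,d\nu$ and $\bar S=\int S_j\,d\nu$. On $[s_j/16,s_j/8]$ we have $\Pi_j\phi_j\geq1/2$ and $v_j^\kappa\geq e^{-7}$. So Lemma~\ref{one}(b) gives $\bar D,\bar S\gtrsim\sigma_j$. Splitting at $v_j=1$ gives
\begin{equation}\label{Fsplit}
\int\Phi_j\,d\nu\leq2\alpha\sigma_j+8\bar D,
\end{equation}
and hence $\bar D\gtrsim F_j$.

By Fubini's theorem, the part of $D_j\int\Psi\,d\nu$ that comes from the change in $\nu$ is
\begin{equation}\label{var}
-\int D_j\mu\,\frac Ir\,d\nu\;+\;\alpha e_j\Big(\Psi(ZT)-\mu(ZT)\int\Psi\,d\nu\Big).
\end{equation}
By Lemma~\ref{one}(c), (\ref{I}) and (\ref{Fsplit}), this is at least $-\bar D/2-O(e_j\sigma_j)$. We show that it is at most $\bar S/2+O(e_j\sigma_j)$.

In the first term, the range $v_j\leq3/2$ contributes at most $64\alpha\beta\bar S$. Suppose the remaining range is nonempty, and let $\Pi^*$ be the value of $\Pi_j$ at $M=3c_j/2$. Since $r(M)\leq r(c_j)v_j^{4\alpha}$ there, that range contributes at most
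\[
4\alpha^2\Pi^*r(c_j)c_j\int_1^\infty(1+\log v)v^{-3/2}\,dv=24\alpha^2\Pi^*r(c_j)c_j .
\]
The range $1\leq v_j\leq3/2$ shows that $\bar S\geq\alpha\Pi^*r(c_j)c_j/8$. So the first term of (\ref{var}) is at most $(64\alpha\beta+192\alpha)\bar S\leq\bar S/2$.

Now consider the bracket in (\ref{var}). If $c_i\leq ZT$ for some $i>j$, then $\Psi(ZT)=0$. Otherwise, if $c_j\geq ZT/2$, then $\Psi(ZT)\leq2ZT=O(\sigma_j)$. In the remaining case, Lemma~\ref{one}(d) gives
\[
\int\Psi\,d\nu\geq\frac{\Psi(ZT)}{\mu(ZT)}\int_{2c_j}^{ZT}\mu\,d\nu=\frac{\Psi(ZT)}{\mu(ZT)}\,(1-r(2c_j)).
\]
So the bracket is at most $2c_jr(2c_j)=O(\sigma_j)$.

Together with (\ref{rem}) and $c_jD_j\xi_j\leq-S_j$, these bounds give
\[
D_jF_j\geq\bar D/2-\mathrm{err},\qquad
\min(c_jx_j-D_jF_j,\,-c_jD_jx_j)\geq\bar S/2-\mathrm{err},
\]
where $\mathrm{err}\lesssim e_j\sigma_j$. The error is at most $\min(\bar D,\bar S)/4$ unless $e_j\gtrsim1$. In that case $s_j\leq c_j\lesssim T$, so $r(s_j)\leq Q^{-399}$ by (\ref{rb}), and $\mathrm{err}\leq E_j$.
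\end{proof}

\subsubsection*{Removing the error}
To absorb $E_j$, we add small weights derived from a second estimate $f$ of $T$. This estimate depends appreciably on a cheap layer only if some larger layer is also fairly cheap. In that case the cheap layer carries little work, so it is insensitive to renormalizing the weights.

Put $z_i=c_0^\kappa c_i^{1-\kappa}$, which is within a factor $e^6$ of $c_i$. Let $\hat z_0=z_0$, and for $1\leq l<d$ let
\[
\bar z_l=\Big(\sum_{i>l}1/z_i\Big)^{-1},\qquad\hat z_l=z_l+\bar z_l/P .
\]
Define
\[
f(z)=\Big(\sum_{l=0}^{d-1}\hat z_l^{-K}\Big)^{-1/K},\qquad
f_j=f(z_0,2Lz_1,\ldots,2Lz_j,z_{j+1},\ldots,z_d).
\]
The function $f$ is nondecreasing, concave, and homogeneous of degree 1 in $z$. We have $T\lesssim f\lesssim RT$. For the upper bound, let $c_i$ be the smallest cost, and use $\hat z_0$ if $i=0$ and $\hat z_{i-1}$ otherwise.

Finally, let $T'=(\sum_{i\geq0}c_i^{-K})^{-1/K}\approx T$ and $y_0=0$, and set
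\begin{gather*}
y_j=\gamma\,\frac{f_j-f_{j-1}}{c_j}\quad(j\geq1),\qquad\eta=\sum_jy_j,\\
X_j=(1-\eta)x_j+y_j,\qquad H=\gamma f-\frac\gamma QT' .
\end{gather*}
Thus $G_j=(1-\eta)F_j+\gamma f_j-\gamma T'/Q$.

Write $\partial_j=\partial/\partial z_j$. Let $\pi_l=(f/\hat z_l)^K$ for $l<d$, and $\pi_d=0$, so that $\sum_l\pi_l=1$. For $j\geq1$ put
\[
\iota_j=\frac{z_j\partial_jf}f,\qquad
\iota_j'=\sum_{1\leq l<j}\pi_l\,\frac{\bar z_l}{P\hat z_l}\,\frac{\bar z_l}{z_j},\qquad
\zeta_j=\sum_{1\leq l<j}\pi_l\frac{\bar z_l}{z_j}.
\]
Differentiating $f$ gives $\iota_j=\pi_jz_j/\hat z_j+\iota'_j$, where the first term is zero for $j=d$. For $l<j$ we have $\bar z_l\leq\min_{i\geq j}z_i$ and $\pi_l\bar z_l\leq Pf\leq ZT$. Therefore
\begin{equation}\label{zeta}
\iota'_j\leq\zeta_j\lesssim s_j/c_j,\qquad\iota'_j\lesssim\frac{\min_{i\geq j}c_i}{PT}.
\end{equation}

\begin{claim}\label{y}
For $i,j\geq1$:
\begin{enumerate}[{\rm(a)}]
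\item The quantities $f_j-f_{j-1}$, \ $D_jf_j$, and $f_j-f_{j-1}-D_jf_j$ are all $\approx\iota_jf$.
\item $y_j\lesssim\gamma(\pi_j+1/P)$, \ $D_jy_j\leq0$, and $0\leq D_0y_j\lesssim\gamma$.
\item $|D_jy_i|\lesssim y_j+\gamma(\iota_j+\zeta_j/P)$.
\end{enumerate}
\end{claim}
\begin{proof}
We have
\begin{equation}\label{df}
\partial_if=\sum_l(f/\hat z_l)^{K+1}\partial_i\hat z_l,
\end{equation}
where $\partial_i\hat z_l$ is 1 for $l=i$, is $(\bar z_l/z_i)^2/P$ for $1\leq l<i$, and is 0 otherwise. Changing the arguments by factors of at most $2L$ changes each term by a factor $L^{O(1)}$. This gives the first two estimates in (a). By concavity,
\[
f_j-f_{j-1}\geq(1-\kappa/2)\,z_j\partial_jf_j,\qquad\text{while}\qquad D_jf_j=(1-\kappa)\,z_j\partial_jf_j .
\]
This gives the third.

Next, write
\[
y_i=\gamma\Big(\frac{c_0}{c_i}\Big)^\kappa\int_1^{2L}(\partial_if)(z_0,2Lz_1,\ldots,2Lz_{i-1},uz_i,z_{i+1},\ldots,z_d)\,du .
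\]
By (\ref{df}), $\partial_if\leq\pi_i+1/P$, and by concavity $\partial_if$ is nonincreasing in $z_i$. It is homogeneous of degree 0, and it depends on $z_0$ only through the factor $f^{K+1}$. Hence $0\leq D_0\partial_if\leq(K+1)\partial_if$. This proves (b).

For (c), apply $z_j\partial_j$ to (\ref{df}). The factors $(f/\hat z_l)^{K+1}$ contribute at most $2(K+1)\iota_j$ in absolute value, and the factors $\partial_i\hat z_l$ at most $2\zeta_j/P$. The prefactor of the integral contributes only when $i=j$, and then it contributes $-\kappa y_j$.
\end{proof}

In particular, $\eta\lesssim\gamma$, so $\eta\leq1/2$.

\begin{claim}\label{small}
For $j\geq1$,
\[
F_j|D_j\eta|\lesssim\frac{\sigma_j+\gamma\iota_jf}{\sqrt Q},\qquad\gamma D_jT'\lesssim F_j+\gamma\iota_jf .
\]
\end{claim}
\begin{proof}
By Claim~\ref{y}, $|D_j\eta|\lesssim\gamma\iota_j+y_j+\gamma/P$. The last term is harmless, since $F_j/P\lesssim\sigma_j$. For the other two, consider three cases.

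If $\pi_j\geq R^{-1/2}$, then $\hat z_j\leq\sqrt Qf$. So $c_j\lesssim\sqrt Qf$, and $\min_{i>j}c_i\lesssim P\sqrt Q\,RT$. This minimum is thus at most $ZT/Y$. By (\ref{rb}) and Lemma~\ref{many}(a),
\begin{equation}\label{caseA}
F_j\lesssim c_j/Q .
\end{equation}
Hence $F_j(\gamma\iota_j+y_j)\lesssim\gamma\iota_j(c_j+f)/Q\lesssim\gamma\iota_jf/\sqrt Q$.

If $\iota'_j\geq R^{-1/2}$, then $s_j\geq ZT/Y^3$ by (\ref{zeta}). So $r(s_j)\geq Q^{-384}$, and $F_j(\gamma\iota_j+y_j)\lesssim\gamma s_j\leq\sigma_j/Q$.

Otherwise $\gamma\iota_j+y_j\lesssim\gamma R^{-1/2}$, and the product with $F_j$ is $\lesssim\gamma\sigma_j$. This proves the first bound.

For the second, note that $D_jT'\approx Te_j^K$. If $c_i\leq Pc_j$ for some $i>j$, then $\hat z_j\approx c_j$, so $\iota_jf\gtrsim f(f/c_j)^K\gtrsim Te_j^K$. Otherwise $s_{j+1}\geq PT$, so $F_j\gtrsim Q^{-256}T\geq\gamma T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{wts}]
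(P2). We have
\begin{align*}
V_j&=(1-\eta)(c_jx_j-D_jF_j)+\gamma(f_j-f_{j-1}-D_jf_j)+\tfrac\gamma QD_jT'+F_jD_j\eta,\\
D_jG_j&=(1-\eta)D_jF_j+\gamma D_jf_j-\tfrac\gamma QD_jT'-F_jD_j\eta .
\end{align*}
Since $E_j\lesssim Q^{-8}\gamma D_jT'$, the term $\frac\gamma QD_jT'$ absorbs $E_j$ in the first line. In the second line, Claim~\ref{small} shows that both are negligible compared with $F_j+\gamma\iota_jf$. Lemma~\ref{many}(c) and the two claims therefore give
\begin{equation}\label{margins}
V_j\gtrsim\sigma_j+\gamma\iota_jf+\tfrac\gamma QD_jT',\qquad D_jG_j\gtrsim F_j+\gamma\iota_jf\gtrsim c_jX_j .
\end{equation}
As $\sigma_j\gtrsim T/\sqrt R$, this proves (P2).

(P3). By (\ref{margins}), $c_jX_j\geq D_jG_j\gtrsim F_j+\gamma\iota_jf$. Hence
$c_jD_jX_j\leq E_j+F_j|D_j\eta|\lesssim c_jX_j/\sqrt Q$.
Next, $c_jD_jX_j=-V_j-D_jG_{j-1}$. Each term of $D_jG_{j-1}$ is $\lesssim V_j$ in absolute value, by Lemma~\ref{many}(b), Claim~\ref{small} and (\ref{margins}). For the third bound, Lemma~\ref{many}(b), Claim~\ref{y} and (\ref{zeta}) give
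\[
c_j|D_jX_i|\lesssim s_j+\gamma\iota_jf+\gamma\iota_jc_j .
\]
The first two terms are $\lesssim\sqrt R\,V_j$. So is the third, if $c_j\leq\sqrt Rf$. Otherwise $\pi_j\lesssim(f/c_j)^3\leq f/(Rc_j)\lesssim T/c_j$, and so $\iota_jc_j\lesssim s_j$.

(P4). In $X_0=(1-\eta)r_0e_0$, all three factors are nonincreasing in $c_0$. Moreover,
$-D_0e_0=e_0(1-e_0)\geq\frac12\min(e_0,e_1)\geq T/(8Rc_1)$.
This gives the first inequality. The second follows from $D_jf\geq0$ and $D_jT'\lesssim Te_j$.

For the third, choose $l$ minimizing $\hat z_l$, so that $\pi_l\geq1/d$ and $c_l\lesssim f$. By (\ref{caseA}), or by $F_0=0$ if $l=0$,
\[
\sum_{i\geq1}a_ix_i\leq F_l+c_l/R\lesssim f/Q .
\]
Also $\sum_ia_i|D_0x_i|\lesssim T/R$, \ $D_0y_i\geq0$, and $D_0\eta\lesssim\gamma$. So the negative part of $\sum_ia_iD_0X_i$ is $\lesssim\gamma f/Q$. On the other hand, Euler's identity gives $D_0f\geq\kappa f$, so $D_0H\geq\gamma\kappa f-\gamma T'/Q\gtrsim\gamma f$.

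(P1). We have $c_iX_i\geq r_0T/2$. For the regularity, let $\Xi_i=\xi_i/v_i$ and substitute $M=uT$, so that $v_i=ue_i$. Then $c_0x_0/T=r_0$, and for $i\geq1$,
\begin{equation}\label{sub}
\frac{c_ix_i}T=r_0+\alpha\int_0^Zr(uT)\,\Xi_i\,du,\qquad
r(uT)=\exp\Big(-\alpha\int_u^Z\sum_{l\geq1}e_l\Xi_l\,du'\Big).
\end{equation}
As functions of $\log v$, each of $\phi$, $\psi$ and $v^\kappa\phi$ is bounded by 1 and has a bounded, Lipschitz derivative, with constants $O(\beta^2)$. The functions $\log T$ and $\log f_j$ are compositions of linear maps and log-sum-exp functions of $\log c$, so their first and second derivatives are $\lesssim1$ in absolute value. Also $f_j/T\lesssim R$. The product and chain rules now give (P1) with $\Lambda=Z^{O(1)}$.

(P5). Suppose $\rho\leq1/m$. Then $v_i\leq Z\rho<1$ throughout (\ref{sub}). Each of $r$, $T/c_0$, $\Pi_l$ and $\psi_l$ (the last for $l\geq1$) differs from 1 by at most $Z^{O(1)}\rho$, and its first derivatives obey the same bound. By (\ref{df}), the $y_i$ and their derivatives are $\lesssim\rho^2$ in absolute value. So (P5) holds with
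\[
\omega_i(s)=s+\alpha s\int_0^Z\big(\mathbf 1_{i=1}+\epsilon(2-(us)^\kappa)\big)\,du .
\]
This function has derivative at least 1 when $Zs\leq1$.
\end{proof}

\section{A Randomized Mechanism for Indivisible Jobs}
\begin{theorem}\label{rand}
For indivisible jobs, there is a truthful-in-expectation, envy-free-in-expectation, anonymous, and scalable mechanism with expected makespan at most $(\log m)^{O(\log\log m)}\opt$. In every outcome, a truthful machine has utility at least $-\ell$ times the smallest bid.
\end{theorem}
\begin{proof}
Sort the jobs so that $l_1\geq l_2\geq\cdots$, and let $g^*=\lfloor\log_2m\rfloor$. For $g<g^*$, class $g$ consists of the jobs with index in $[2^g,2^{g+1})$. Class $g^*$ contains all remaining jobs. We schedule each nonempty class separately.

For class $g$, apply Theorem~\ref{main} with $q=2^g$ to obtain $w$ and $J$, and put $w_{q+1}=0$. Choose $k\leq q$ with probability $k(w_k-w_{k+1})$. Split the class greedily into $k$ bundles, and assign them to ranks $1,\ldots,k$ in uniformly random order. If the class has length $\ell_g$, then rank $i$ has expected workload $\ell_gw_i$. Pay it its bid times its realized workload, minus $\ell_gJ_i$. The expected workloads and payments are $\ell_g$ times those of Theorem~\ref{main}. Summing over the classes proves everything except the makespan bound.

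Let $\ell_{\leq g}$ be the total length of classes $0,\ldots,g$. Each bundle has size at most $\ell_g/k+l_q\leq2\ell_{\leq g}/k$. So the expected makespan of class $g$ is at most
\begin{align*}
2\ell_{\leq g}\sum_kt_k(w_k-w_{k+1})&=2\ell_{\leq g}\Big(t_1w_1+\sum_{k\geq2}(t_k-t_{k-1})w_k\Big)\\
&\leq2\ell_{\leq g}\,\Gamma(1+5\log m)\min_{i\leq q}\frac{t_i}i .
\end{align*}
Here we used $(t_k-t_{k-1})/t_k\leq\log(t_k/t_{k-1})$, and that $w_k=0$ when $t_k>m^5t_1$.

An optimal schedule places classes $0,\ldots,g$ on fewer than $2q$ machines. Hence $\ell_{\leq g}\leq2\opt\sum_{i\leq q}1/t_i$. By (\ref{harm}), each class has expected makespan $O(\Gamma\log^2m)\opt$, and there are $O(\log m)$ classes.
\end{proof}

In Theorems~\ref{det}, \ref{main} and~\ref{rand}, a truthful machine loses at most its own bid times the total length of the jobs. So a flat fee of $\bar b\ell$ makes each mechanism individually rational for all machines with $t_i\leq\bar b$, and it preserves the other stated properties.

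\section{Open Questions}
Can the ratio in Theorem~\ref{main} be made polylogarithmic? The extra factor $\log\log m$ in the exponent has a single source: each deadline may allocate work only at rate $\alpha=\Theta(1/\log\log m)$.

For indivisible jobs, our deterministic bound is much weaker than our randomized one. We do not know whether a deterministic truthful and envy-free mechanism can achieve ratio $m^{o(1)}$. An intermediate goal is a truthful-in-expectation mechanism with this ratio whose every outcome is envy-free.

\begin{thebibliography}{99}
\bibitem{ack} G. Anastasiadis, G. Christodoulou, E. Koutsoupias, A. Kov\'acs, and C. Schecker. Tight bounds for fractional and randomized truthful scheduling. arXiv:2611.06642, 2026.
\bibitem{at} A. Archer and \'E. Tardos. Truthful mechanisms for one-parameter agents. In \emph{FOCS}, 2001.
\bibitem{ckk} G. Christodoulou, E. Koutsoupias, and A. Kov\'acs. A proof of the Nisan--Ronen conjecture. In \emph{STOC}, 2023.
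\bibitem{ck} G. Christodoulou and A. Kov\'acs. A deterministic truthful PTAS for scheduling related machines. In \emph{SODA}, 2010.
\bibitem{cf} E. Cohen, M. Feldman, A. Fiat, H. Kaplan, and S. Olonetsky. On the interplay between incentive compatibility and envy freeness. arXiv:1003.5328, 2010.
\bibitem{fw} L. Fleischer and Z. Wang. Lower bound for envy-free and truthful makespan approximation on related machines. In \emph{SAGT}, 2011. arXiv:1107.2957.
\bibitem{gh2} A. V. Goldberg and J. D. Hartline. Competitiveness via consensus. In \emph{SODA}, 2003.
\bibitem{gh} A. V. Goldberg and J. D. Hartline. Envy-free auctions for digital goods. In \emph{EC}, 2003.
\bibitem{ms} H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. \emph{Economic Theory}, 18:511--533, 2001.
\bibitem{mu} A. Mu'alem. On multi-dimensional envy-free mechanisms. In \emph{ADT}, 2009.
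\bibitem{wxz} W. Wang, C. Xu, and Y. Zhang. Tight analysis of randomized truthful scheduling: an $(m+1)/2$ lower bound. arXiv:2611.05142, 2026.
\end{thebibliography}
\end{document}
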